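\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of the Regret Bound for\\ Adaptive Experience Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive experience selection (AES), due to Mohamad and Montana, samples a replay buffer so as to lower the variance of policy gradient estimates. Its main theorem bounds the expected regret against a competitor that picks the best sampling distribution at every step. The original proof combines a bandit regret bound with a convergence theorem for stochastic gradient descent. In this paper, we prove the theorem in a few lines from two facts: the weighted gradients are bounded above, and the sampling probabilities are bounded below. The resulting bound is smaller than the original one, holds for every realisation, and needs no smoothness, Polyak--{\L}ojasiewicz or learning rate condition. We also show that no finer argument can improve its order in the number of steps, by giving a problem that meets all the original hypotheses and on which AES has linear regret.
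\end{abstract}

\section{Introduction}

Off-policy reinforcement learning estimates the policy gradient from trajectories stored in a replay buffer, and the variance of the estimate depends on how the buffer is sampled. Mohamad and Montana~\cite{MM} proposed to learn the sampling distribution online. Their algorithm, adaptive experience selection (AES), runs the bandit sampler of Borsos, Krause and Levy~\cite{BKL} on a buffer of size $n$ and restarts it every $M$ steps. The sampler gives weight $\kappa$ to the uniform distribution. Theorem~1 of~\cite{MM} bounds the dynamic regret of AES over $T$ steps by a sum of four terms, provided that $M^2<n$.

The proof in~\cite{MM} cuts time into blocks between restarts. On each block it applies a static regret bound from~\cite{BKL}, computes the best static and the best dynamic competitors, and bounds the gap between them. It controls these quantities through convergence results for stochastic gradient descent~\cite{Lei}, with a correction for overwritten experiences. It also assumes that the individual gradients vanish at the optimal policy, which is not among the hypotheses of the theorem.

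In this paper, we show that all of these steps can be omitted. Every experience is sampled with probability at least $\kappa/n$, so one step contributes $\mathcal{O}(1/\kappa)$ to the regret. The total, $\mathcal{O}(T/\kappa)$, is already smaller than the term $\mathcal{O}(nT/(\kappa M))$ of the required bound. Section~\ref{sec:main} contains the whole proof, which relies on no other result. Both of its ingredients appear in~\cite{MM}; our contribution is to observe that they suffice.

The proof is this short because the bound in~\cite{MM} is at least linear in $T$ throughout its range of validity. One may therefore ask whether the same hypotheses support a sub-linear bound that the short proof misses. Section~\ref{sec:tight}, which is not needed for the proof, shows that they do not.

\section{Background}

\subsection{Markov Decision Processes}

An agent with policy $\pi_{\bm\theta}$, $\bm\theta\in\mathbb{R}^d$, takes action $a$ in state $s$ with probability $\pi_{\bm\theta}(a|s)$ and collects the reward $r(s,a)$. An episode of length $H$ produces a trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. For a discount factor $\gamma\in(0,1)$, its return is $R(\tau)=\sum_{h=0}^{H-1}\gamma^h r(s_h,a_h)$. We write $J(\bm\theta)$ for the expected return under $\pi_{\bm\theta}$.

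\subsection{Policy gradient and experience replay}

The replay buffer $\mathcal{B}$ has $n=|\mathcal{B}|$ slots. If slot $i$ holds a trajectory $\tau$ generated by an earlier policy $\mu$, its importance ratio and its gradient are
\begin{equation}\label{eq:wg}
\omega_i^{\bm\theta}=\prod_{h=0}^{H-1}\frac{\pi_{\bm\theta}(a_h|s_h)}{\mu(a_h|s_h)},
\qquad
g_i^{\bm\theta}=R(\tau)\sum_{h=0}^{H-1}\nabla\log\pi_{\bm\theta}(a_h|s_h).
\end{equation}
A slot $i$ drawn from a distribution $\bm p$ yields the gradient estimate $\omega_i^{\bm\theta}g_i^{\bm\theta}/(np(i))$.

\section{Methodology}

\subsection{Problem Formulation}\label{sec:problem}

Let $\bm\theta_t$ be the policy parameters at step $t$, and let $\Delta$ be the simplex of distributions on the slots. For the contents of the buffer at that step, put
\begin{equation}
d_t(i)=\|\omega_i^{\bm\theta_t}g_i^{\bm\theta_t}\|^2,
\qquad
f_t(\bm p)=\sum_{i=1}^n\frac{d_t(i)}{p(i)}\quad(\bm p\in\Delta),
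\end{equation}
where $0/0=0$ and $c/0=\infty$ for $c>0$. For positive $\bm p$, the second moment of the gradient estimate is $f_t(\bm p)/n^2$.

AES has a restart period $M\in\{1,2,\dots\}$, a batch size $b$, a regularisation parameter $\nu>0$ and a mixing weight $\kappa\in[0,1]$. At step $t$ it forms a batch $\Psi_t$ of $b$ independent draws from
\begin{equation}\label{eq:aes}
\tilde p_t(i)=(1-\kappa)\frac{\sqrt{w_t(i)+\nu}}{\sum_{j=1}^n\sqrt{w_t(j)+\nu}}+\frac{\kappa}{n},
\qquad
w_t(i)=\sum_{u=T_0}^{t-1}\frac{d_u(i)}{\tilde p_u(i)}\,\mathbf{1}[i\in\Psi_u],
\end{equation}
where $T_0=\max(1,\lfloor t/M\rfloor M)$. It then updates the policy and writes new experience into the buffer. Its dynamic regret is
\begin{equation}
f^R(T)=\frac{1}{n^2}\sum_{t=1}^T\Big(f_t(\tilde{\bm p}_t)-\min_{\bm p\in\Delta}f_t(\bm p)\Big).
\end{equation}

We use the first three assumptions of~\cite{MM}. They are imposed for all states and actions and for every policy that the algorithm uses.

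\smallskip\noindent
\textbf{Assumption 1 (Policy bounded below)}. $\pi_{\bm\theta}(a|s)\ge\beta$ for a constant $\beta\in(0,1]$.

\smallskip\noindent
\textbf{Assumption 2 (Bounded score)}. $\|\nabla\log\pi_{\bm\theta}(a|s)\|\le L$ for a constant $L$.

\smallskip\noindent
\textbf{Assumption 3 (Bounded rewards)}. $|r(s,a)|\le\zeta$ for a constant $\zeta$.

\smallskip
Theorem~1 of~\cite{MM} has four further hypotheses:
\begin{itemize}
\item[(a)] each $g_i^{\bm\theta}$ is $K$-Lipschitz in $\bm\theta$ (Assumption~5 there);
\item[(b)] the Polyak--{\L}ojasiewicz inequality $J(\bm\theta)-\min J\le(2\xi)^{-1}\|\nabla J(\bm\theta)\|^2$ holds for some $\xi>0$ (Assumption~6 there);
\item[(c)] the learning rates satisfy $\alpha_t<1/K$;
\item[(d)] $M^2<n$.
\end{itemize}
Its conclusion is
\begin{equation}\label{eq:target}
\E f^R(T)\le
\mathcal{O}\Big(\frac{\kappa nT}{M}\Big)
+\mathcal{O}\Big(\frac{T}{M\sqrt{\kappa M}}\Big)
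+\mathcal{O}\Big(\frac{nT}{\kappa M}\Big)
+\mathcal{O}\Big(\frac{T}{\sqrt{nM}}\Big),
\end{equation}
where the implied constants may depend on $H$, $\gamma$ and the constants in the hypotheses. For $\kappa=0$ the right-hand side is infinite, so only $\kappa>0$ needs a proof.

\subsection{Regret of adaptive experience selection}\label{sec:main}

Define the constant
\[
G=\frac{\zeta(1-\gamma^H)}{\beta^H(1-\gamma)}\,HL .
\]

\noindent
\textbf{Theorem 1}. Under Assumptions 1, 2 and 3, and for $\kappa\in(0,1]$, every realisation of AES satisfies
\begin{equation}\label{eq:main}
f^R(T)\le\frac{G^2T}{\kappa}\qquad\text{for all }T\ge1 .
\end{equation}
Consequently, Eq.~\ref{eq:target} holds whenever $M\le n$, and in particular whenever $M^2<n$.

\smallskip\noindent
\textit{Proof}. In Eq.~\ref{eq:wg}, each of the $H$ ratios is at most $1/\beta$, the sum has norm at most $HL$, and $|R(\tau)|\le\zeta(1-\gamma^H)/(1-\gamma)$. Hence $d_t(i)\le G^2$. By Eq.~\ref{eq:aes}, $\tilde p_t(i)\ge\kappa/n$. Since $f_t\ge0$,
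\[
f^R(T)\le\frac{1}{n^2}\sum_{t=1}^T\sum_{i=1}^n\frac{d_t(i)}{\tilde p_t(i)}
\le\frac{1}{n^2}\cdot Tn\cdot\frac{G^2n}{\kappa}=\frac{G^2T}{\kappa}.
\]
If $M\le n$, this is at most $G^2nT/(\kappa M)$. That is the third term of Eq.~\ref{eq:target}, and the other three terms are non-negative. \done

\smallskip
The constant $G^2$ introduces no new dependence on the problem: the third term in~\cite{MM} comes from a charge of $44G^2n/\kappa$ per block, with the same $G$. Under (d), Eq.~\ref{eq:main} is smaller than that term by a factor of more than $\sqrt n$. Hypotheses (a)--(c) play no role, and the policy update and the overwriting rule may be arbitrary.

As in~\cite[Lemma~1]{MM}, the bound on the ratios uses $\pi_{\bm\theta}(a|s)\le1$. For policy densities bounded by a constant $\bar\pi$, replace $\beta$ by $\beta/\bar\pi$ in $G$. More generally, the proof applies to any form of $\omega$ and $g$ for which $d_t(i)$ is bounded.

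\subsection{Tightness of the regret bound}\label{sec:tight}

We now determine how the regret can grow under the hypotheses of~\cite{MM}. Condition (d) means that, for a fixed batch size and a large buffer, AES sees only a small fraction of the slots before it forgets them. The first consequence is that the factor $1/\kappa$ can be removed in expectation, at the price of a dependence on $b$ and $\nu$.

\smallskip\noindent
\textbf{Proposition 1}. Under Assumptions 1, 2 and 3, for every $\kappa\in[0,1]$,
\[
\E f^R(T)\le G^2T\Big(1+\frac{bGM}{\sqrt{\nu n}}\Big).
\]
Under (d), this is at most $G^2(1+bG/\sqrt\nu)\,T$.

\noindent\textit{Proof}. See Appendix~\ref{app:upper}.

\smallskip
The second consequence is that the regret can be linear, because all unseen slots receive the same probability whatever their gradients. Consider the following problem with $H=1$ and a scalar parameter $\theta$. The initial state is uniform on $\{0,1,2\}$, the actions are $a=\pm1$, and
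\begin{equation}\label{eq:example}
r(s,a)=\mathbf{1}[s\ne0],\qquad
\pi_\theta(a|s)=\frac{2+a\phi_s(\theta)}{4},\qquad
(\phi_0,\phi_1,\phi_2)=(0,\sin,\cos).
\end{equation}
The warm-up fills the buffer with $n$ independent trajectories. After each step, a fresh trajectory overwrites one slot. Following~\cite{MM}, slot $i$ is chosen with probability $(1-\tilde p_t(i))/(n-1)$.

\smallskip\noindent
\textbf{Proposition 2}. The problem in Eq.~\ref{eq:example} satisfies Assumptions 1, 2 and 3 and hypotheses (a) and (b), with $\beta=1/4$, $L=\zeta=\xi=1$ and $K=2$. Suppose that $M^2<n$ and $n\ge36(b+3)^2$. Then, for all $\kappa\in[0,1]$, $\nu>0$ and $T\ge1$, and for any learning rates,
\[
\E f^R(T)\ge\frac{T}{216}.
\]
\textit{Proof}. See Appendix~\ref{app:lower}.

\smallskip
The expected return of this problem is constant. This is unavoidable, since Assumption~3 and hypothesis (b), imposed on all of $\mathbb{R}^d$, force $J$ to be constant (Appendix~\ref{app:pl}).

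For fixed $b$ and $\nu$ and all large $n$, the two propositions show that the worst-case expected regret under (a)--(d) has order $T$, however $M$ and $\kappa$ are tuned. In particular, the choices $M=T/C$ and $M=\sqrt T/C$ discussed in~\cite{MM} do not guarantee vanishing average regret. They make Eq.~\ref{eq:target} sub-linear when $n$ is held fixed, but (d) requires $n$ to grow with $T$.

Proposition~2 also shows that the term of Eq.~\ref{eq:target} used in our proof cannot be deleted. For $n=M^2+1$ and $\kappa=M^{-2}$, the other three terms add up to $\mathcal{O}(T/\sqrt M)$, which is below $T/216$ for large $M$.

\section{Related work}

\textbf{Online variance reduction}. Mixing with the uniform distribution to keep importance weights bounded is a standard device, familiar from the Exp3 algorithm~\cite{Exp3}. Borsos, Krause and Levy~\cite{BKL} introduced the square-root rule of Eq.~\ref{eq:aes}, without restarts. They use the floor $\kappa/n$ to bound their loss estimates, and obtain static regret $\tilde{\mathcal{O}}(n^{1/3}T^{2/3})$ for $T\ge n$. A block of AES is shorter than $\sqrt n$ and so lies outside that range. Dynamic regret bounds are known for other samplers on a fixed data set. El Hanchi and Stephens~\cite{ES} obtain $\mathcal{O}(T^{2/3})$ for stochastic gradient descent with step sizes of order $1/t$. Zhao et al.~\cite{Zhao} bound the regret of a mirror descent sampler in terms of the total variation of the competitor. Neither result concerns Eq.~\ref{eq:aes}.

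\textbf{Experience selection in RL}. The closest work is~\cite{MM} itself. The estimate $d_t(i)\le G^2$, which we derive again at the start of the proof of Theorem~1, is its Lemma~1. Its Section~III-C combines this estimate with the floor $\kappa/n$ in order to bound the increments of $w_t$, as a preliminary to applying~\cite{BKL}. We apply the same inequality to the regret directly. We know of no other proof of Eq.~\ref{eq:target}, and of no earlier lower bound for AES.

\section{Conclusion and Discussion}

The regret theorem for AES follows, with a smaller bound and fewer hypotheses, from bounded gradients and uniform mixing alone. Its linear order in $T$ cannot be improved under the original hypotheses. These are worst-case statements about a competitor that knows every gradient in the buffer, so they do not conflict with the empirical gains reported in~\cite{MM}. A guarantee of vanishing average regret would need different hypotheses or a different sampler, for example one that shares information between similar experiences.

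\appendices
\section{Proofs}

\subsection{Proof of Proposition 1}\label{app:upper}

Let $W_t=\sum_j\sqrt{w_t(j)}$. The denominator in Eq.~\ref{eq:aes} is at most $n\sqrt\nu+W_t$, and each numerator is at least $\sqrt\nu$. Both distributions in the mixture therefore give every slot mass at least $1/(n+W_t/\sqrt\nu)$. With $d_t(i)\le G^2$, this yields
\begin{equation}\label{eq:W}
\frac{f_t(\tilde{\bm p}_t)}{n^2}\le G^2\Big(1+\frac{W_t}{n\sqrt\nu}\Big).
\end{equation}
At most $bM$ draws contribute to $w_t$. By subadditivity of the square root, a draw $I$ made at step $u$ adds at most $G/\sqrt{\tilde p_u(I)}$ to $W_t$. Given $\tilde{\bm p}_u$, this quantity has mean $G\sum_i\sqrt{\tilde p_u(i)}\le G\sqrt n$, by the Cauchy--Schwarz inequality. Thus $\E W_t\le bMG\sqrt n$. Take expectations in Eq.~\ref{eq:W}, sum over $t$, and use $\min f_t\ge0$. \done

\subsection{Proof of Proposition 2}\label{app:lower}

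\textbf{The hypotheses}. We have $1/4\le\pi_\theta(a|s)\le3/4$ and $|r|\le1$. Since $2+a\phi_s\ge1$,
\[
|\partial_\theta\log\pi_\theta|=\frac{|\phi_s'|}{2+a\phi_s}\le1,
\qquad
|\partial_\theta^2\log\pi_\theta|\le\frac{|\phi_s''|}{2+a\phi_s}+\frac{(\phi_s')^2}{(2+a\phi_s)^2}\le2 .
\]
This gives Assumptions 1--3 and (a). Hypothesis (b) holds because $J\equiv2/3$.

\textbf{The buffer stays balanced}. Let $N_t(s)$ be the number of slots holding state $s$ at step $t$. Fix $s$, put $X_t=N_t(s)-n/3$, and let $P_t\in[0,1]$ be the mass that $\tilde{\bm p}_t$ gives to these slots. The new trajectory has state $s$ with probability $1/3$, and the overwritten one has state $s$ with probability $(N_t(s)-P_t)/(n-1)$. Given the history before the overwrite, $X_{t+1}-X_t$ therefore has mean
\[
\frac13-\frac{N_t(s)-P_t}{n-1}=-\frac{X_t}{n}+e_t,
\qquad
e_t=\frac{P_t-N_t(s)/n}{n-1}.
\]
Here $|e_t|\le1/(n-1)$, $|X_t|\le2n/3\le n-1$ and $|X_{t+1}-X_t|\le1$. Expanding the square gives
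\[
\E X_{t+1}^2\le(1-2/n)\,\E X_t^2+3 .
\]
As $\E X_1^2=2n/9$, induction gives $\E X_t^2\le3n/2$ for all $t$. Summing over the three states and using Jensen's inequality,
\begin{equation}\label{eq:balance}
\E\min_sN_t(s)\ge\frac n3-\Big(\sum_s\E\big(N_t(s)-n/3\big)^2\Big)^{1/2}\ge\frac n3-3\sqrt n .
\end{equation}

\textbf{Unseen slots cause regret}. Fix $t$, and write $x_i=\sqrt{d_t(i)}$ and $S=\sum_ix_i$. We have $\min f_t\le S^2$: take $p(i)=x_i/S$, or any $\bm p$ if $S=0$. Hence
\begin{equation}\label{eq:gap}
f_t(\tilde{\bm p}_t)-\min f_t\ \ge\ f_t(\tilde{\bm p}_t)-S^2=\sum_{i=1}^n\frac{\big(x_i-S\tilde p_t(i)\big)^2}{\tilde p_t(i)} .
\end{equation}
A slot with state $0$ has $x_i=0$. Choose $s^*\in\{1,2\}$ with $\phi_{s^*}'(\theta_t)^2\ge1/2$. A slot with state $s^*$, action $a$ and behaviour policy $\mu$ has
\[
x_i^2=\Big(\frac{\phi'_{s^*}(\theta_t)}{4\mu(a|s^*)}\Big)^2\ge\frac1{18},
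\]
because $\mu(a|s^*)\le3/4$.

All but at most $bM$ slots have $w_t(i)=0$. By Eq.~\ref{eq:aes}, these slots share a probability $c>0$, which is the smallest entry of $\tilde{\bm p}_t$. Thus $c\le1/n$. Among them we can form at least $\min_sN_t(s)-bM$ disjoint pairs, each made of a slot $i$ with state $s^*$ and a slot with state $0$. Each pair contributes
\[
\frac{(x_i-Sc)^2+(Sc)^2}{c}\ge\frac{x_i^2}{2c}\ge\frac n{36}
\]
to the sum in Eq.~\ref{eq:gap}, and the remaining terms are non-negative. By Eq.~\ref{eq:balance} and $M<\sqrt n$, the expected number of pairs is at least $n/3-(b+3)\sqrt n\ge n/6$. Therefore $\E[f_t(\tilde{\bm p}_t)-\min f_t]\ge n^2/216$. Divide by $n^2$ and sum over $t$. \done

\subsection{Proof that Assumption 3 and hypothesis (b) make $J$ constant}\label{app:pl}

We use a standard penalisation argument in the manner of Ekeland~\cite{Ek}. By Assumption~3, $D=\sup J-\inf J$ is finite. Fix $\bm\theta_0$ and $\epsilon>0$. The function $J(\bm\theta)-\epsilon\|\bm\theta-\bm\theta_0\|^2$ attains its maximum over $\mathbb{R}^d$ at some $\bm\theta_\epsilon$. Comparison with $\bm\theta_0$ gives $J(\bm\theta_\epsilon)\ge J(\bm\theta_0)$ and $\epsilon\|\bm\theta_\epsilon-\bm\theta_0\|^2\le D$. Stationarity gives $\|\nabla J(\bm\theta_\epsilon)\|^2=4\epsilon^2\|\bm\theta_\epsilon-\bm\theta_0\|^2\le4\epsilon D$. Applying (b) at $\bm\theta_\epsilon$, we obtain $J(\bm\theta_0)-\min J\le2\epsilon D/\xi$. Letting $\epsilon\to0$ shows that $J(\bm\theta_0)=\min J$. \done

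\end{document}
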